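# Sharp Limits on the Regularity and Computation of Robust Control Lyapunov-Value Functions for Lipschitz Systems Stabilizable to a Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how regular the robust control Lyapunov-value function (R-CLVF) of Gong and Herbert must be, and how cheaply it can be computed. We use the Euclidean loss and consider Lipschitz systems that are globally stabilizable to the origin with exponential rate $\alpha$ and overshoot $M$. For rates $\gamma<\alpha$, the R-CLVF was claimed to be locally Lipschitz. We prove instead that it is lower semicontinuous and, on average over $\gamma$, log-Hölder. Both statements are optimal: in dimension $n\ge5$, every lower semicontinuous profile with values in $[0,1]$ occurs at one rate, and exactly the log-Hölder ones occur over an interval of rates. Warm-starting from the unamplified value function saves a horizon of at most $(\ln M)/\gamma$. The error at horizon $T$ is $O(1/T)$ on average over $\gamma$, and this order is attained for $n\ge5$. For $n\ge 5$ and fixed, sufficiently large Lipschitz and overshoot constants, computing one value with a small tolerance $\varepsilon$ in both value and rate takes $\exp(\Theta(n/\varepsilon))$ evaluations of the dynamics in the worst case. Discontinuity already occurs for a planar bilinear system, and a cost exponential in $1/\varepsilon$ for its smooth perturbations.

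## I. INTRODUCTION

An autonomous system should reach its goal and remain safe on the way. Control Lyapunov functions certify the first requirement, but they are hard to design when the dynamics are nonlinear and the inputs are bounded. Hamilton-Jacobi (HJ) reachability analysis replaces design by computation: it produces a value function through dynamic programming (DP), at a cost exponential in the state dimension.

Gong and Herbert [1], extending [2], join the two approaches. Their R-CLVF is the smallest peak of $e^{\gamma t}$ times a loss that the control can guarantee, where the user chooses the rate $\gamma$. They state that it is locally Lipschitz whenever $\gamma$ does not exceed the fastest rate of stabilizability [1, Prop. 2], and they build a quadratic program (QP) controller from its gradient. They also warm-start the DP with the value function for $\gamma=0$ and report savings between 5% and 90%. This article asks how far such regularity and acceleration results can go.

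Several other works are close to this question. Choi et al. [3] point out that undiscounted and amplified *safety* value functions may be discontinuous, in a setting with no stabilizability assumption. Warm-starting for HJ reachability is studied in [4]. For discounted DP with a fixed discount factor and dimension, the complexity bounds of Chow and Tsitsiklis [5] and of Belomestny [6] are polynomial in $1/\varepsilon$. We use their standard device of hiding a perturbation in one of many disjoint regions. Liu et al. [7] prove a lower bound of order $(e^{\mu T}/r)^n$, up to factors $C^n$, for estimating reachable sets to accuracy $r$ under expansion rate $\mu$. Their bound concerns a fixed horizon $T$ and independent endpoint samples. Trading horizon against decay rate is familiar from non-monotone Lyapunov analysis [8], and our construction borrows the idea of accumulated credit from energy games [9]. To our knowledge, no sharp modulus of continuity, convergence rate, or query complexity was known for the R-CLVF.

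We work with Lipschitz systems that are globally exponentially stabilizable to the origin, and with the Euclidean loss. The main contributions are:

1. We prove that the R-CLVF is lower semicontinuous and has modulus $1/\ln(1/\delta)$ on average over $\gamma$. For $n\ge5$ we prove converses to both statements. In particular, it can be nowhere differentiable on an open set for every $\gamma$ in an interval, so [1, Prop. 2] does not hold.
2. We show that the warm start of [1] saves a bounded horizon, independent of the accuracy. The error averaged over $\gamma$ is $O(1/T)$, and this order is attained for $n\ge5$.
3. We prove that the worst-case number of evaluations of the dynamics is $\exp(\Theta(n/\varepsilon))$ for $n\ge5$, small $\varepsilon$, and fixed, sufficiently large class constants. The lower bound covers adaptive randomized algorithms that receive the warm start for free and may change the rate by $\varepsilon$.

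Section II gives the background. Section III presents the regularity results and the construction behind the lower bounds. Section IV treats warm-starting and general algorithms. Section V gives examples.

## II. BACKGROUND

### A. Problem Formulation

Consider the system

$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad d\in\mathcal D,$$

where $\mathcal U$ and $\mathcal D$ are compact and convex. The control is a measurable signal, and the disturbance is a non-anticipative strategy $d=\lambda[u]$. Time runs forward from $0$, and $\xi(t)$ denotes the trajectory from $x$. Norms are Euclidean. For constants $L,\alpha>0$ and $M>1$, we assume:

- **(A1)** $f$ is continuous, and $L$-Lipschitz in $x$.
- **(A2)** For all $x$, $T$ and $\lambda$, some control gives $\|\xi(t)\|\le Me^{-\alpha t}\|x\|$ on $[0,T]$.

The point of interest is the origin. By (A2), the smallest robust control invariant set (SRCIS) of [1] is $\{0\}$, and the loss of [1] is $\ell(x)=\|x\|$.

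### B. HJ Reachability and R-CLVF

For an initialization $k:\mathbb R^n\to\mathbb R$ and a rate $\gamma\ge0$, exact DP over a horizon $T$ returns

$$S^\gamma_Tk(x)=\sup_\lambda\inf_u\max\Big\{\max_{0\le t\le T}e^{\gamma t}\ell(\xi(t)),\ e^{\gamma T}k(\xi(T))\Big\}.$$

**Definition 1 (R-CLVF [1]).** The finite-horizon value is $V_{\gamma,T}=S_T^\gamma\ell$. The R-CLVF is $V_\gamma^\infty=\lim_{T\to\infty}V_{\gamma,T}$.

The only result of [1] that we use is the standard finite-horizon DP principle [1, Thm. 1]:

$$V_{\gamma,T+T'}=S_T^\gamma V_{\gamma,T'}.\tag{1}$$

The operator $S_T^\gamma$ is monotone, and $S_T^\gamma k\ge V_{\gamma,T}$ for every $k$. The value $V_{\gamma,T}$ is nondecreasing in $\gamma$ and in $T$. By (A2),

$$\ell\le V_{\gamma,T}\le V_\gamma^\infty\le M\ell\qquad(0\le\gamma\le\alpha).\tag{2}$$

Gronwall's inequality, applied to two trajectories with the same inputs, gives

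$$|V_{\gamma,T}(x)-V_{\gamma,T}(x')|\le e^{(L+\gamma)T}\|x-x'\|.\tag{3}$$

The warm start of [1, Alg. 1] is $k=V_0^\infty$.

**Remark 1.** In [1], $f$ is also assumed bounded, while our examples grow linearly. Multiplying $f$ by a compactly supported cutoff equal to one on a ball of radius $R$ changes no value below $R$, because a trajectory leaving that ball costs at least $R$. For large $R$, our counterexamples therefore also apply to bounded dynamics, with (A2) holding for $\|x\|\le R/M$.

## III. REGULARITY OF ROBUST CONTROL LYAPUNOV-VALUE FUNCTIONS

Section III-A compares a finite horizon with a small change of rate. Section III-B derives the regularity that always holds. Section III-C constructs systems whose R-CLVF is explicit, and Section III-D uses them to prove the converses.

### A. Horizon and Rate

Assumptions (A1) and (A2) are in force in this subsection and the next.

**Lemma 1.** *Let $0\le\gamma'<\gamma\le\alpha$ and $(\gamma-\gamma')T\ge\ln M$. Then $S_T^{\gamma'}k\le V_{\gamma,T}$ for every $k\le M\ell$. Further, $V^\infty_{\gamma'}\le V_{\gamma,T}$.*

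*Proof.* Along every trajectory, $e^{\gamma'T}k(\xi(T))\le e^{\gamma T}\ell(\xi(T))$, and the running cost is nondecreasing in the rate. This proves the first claim. For the second, take $k=V_{\gamma',T'}$, use (1) and (2), and let $T'\to\infty$. ∎

Call $\gamma\in(0,\alpha)$ *regular at $x$* if the monotone function $\gamma\mapsto V_\gamma^\infty(x)$ is continuous there. For each $x$, all but countably many rates are regular.

**Lemma 2.** *Let $k\le M\ell$. If $\gamma$ is regular at $x$, then $S_T^\gamma k(x)\to V_\gamma^\infty(x)$ as $T\to\infty$. For all $x$ and $T>0$,*

$$\int_0^\alpha\big|S_T^\gamma k(x)-V_\gamma^\infty(x)\big|\,d\gamma\le\frac{2M^2\ln M}{T}\,\|x\|.\tag{4}$$

*Proof.* Let $g(\gamma)=V_\gamma^\infty(x)$ on $[0,\alpha]$. Extend $g$ by $0$ on the left and by $M^2\|x\|$ on the right, so that it is nondecreasing. Put $\eta=(\ln M)/T$. Lemma 1 and the bound $S_T^\gamma k\le MV_{\gamma,T}\le M^2\ell$ give

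$$g(\gamma-\eta)\le V_{\gamma,T}(x)\le S_T^\gamma k(x)\le g(\gamma+\eta)\qquad(0\le\gamma\le\alpha).$$

This proves the convergence. It also proves (4), because the integral of $g(\gamma+\eta)-g(\gamma-\eta)$ over $\mathbb R$ equals $2\eta M^2\|x\|$. ∎

### B. Guaranteed Regularity

**Theorem 3.** *For $\gamma\in[0,\alpha]$, $V_\gamma^\infty$ is lower semicontinuous. It is continuous at $x$ if $\gamma$ is regular at $x$. Further, if $\|x\|,\|x'\|\le R$ and $\delta=\|x-x'\|\in(0,1)$, then*

$$\int_0^\alpha|V_\gamma^\infty(x)-V_\gamma^\infty(x')|\,d\gamma\le\frac{8(L+\alpha)RM^2\ln M+\alpha}{\ln(1/\delta)}.\tag{5}$$

*Proof.* By (3), $V^\infty_\gamma$ is a supremum of continuous functions, so it is lower semicontinuous.

For $0<\eta<\alpha-\gamma$ and $T=(\ln M)/\eta$, Lemma 1 bounds $V_\gamma^\infty$ by the continuous function $V_{\gamma+\eta,T}$. Hence $\limsup_{x'\to x}V^\infty_\gamma(x')\le V^\infty_{\gamma+\eta}(x)$. Letting $\eta\to0$ proves continuity at a regular rate.

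By (3), and by (4) with $k=\ell$, the integral in (5) is at most

$$\frac{4RM^2\ln M}{T}+\alpha e^{(L+\alpha)T}\delta.$$

Take $T=\ln(1/\delta)/(2(L+\alpha))$ and use $\sqrt\delta\ln(1/\delta)\le1$. ∎

**Remark 2.** If there is no control, (A2) bounds every trajectory. Then $V_\gamma^\infty=V_{\gamma,T}$ for $\gamma<\alpha$ and $T=(\ln M)/(\alpha-\gamma)$, so the R-CLVF is Lipschitz. With a control, an optimal trajectory may decay at rate exactly $\gamma$ forever, because faster decay would cost an overshoot. The proof of [1, Prop. 2] assumes that two trajectories with the same inputs approach each other at rate $\alpha$. Stabilizability does not imply this.

### C. Systems with an Explicit R-CLVF

Let $n\ge5$ and $\alpha>2$. We consider rates $\gamma\in(1,2]$; other scales follow by rescaling time. Write $[s]=\min\{1,\max\{0,s\}\}$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^{n-4}$. On the half-space $x_1>0$, use the coordinates

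$$x=e^{-\sigma}\frac{(1,\omega)}{\sqrt{1+\|\omega\|^2}},\qquad\omega=(w,b,z,y)\in\mathbb R^3\times\mathbb R^{n-4}.$$

The logarithm of the amplified loss is then

$$E(t)=\gamma t-\sigma(t).$$

Define a function $a$ as follows. It vanishes on $(-\infty,1]$. For each integer $j\ge0$, it equals $-[\Delta]$ on $[3^j,2\cdot3^j]$ and $+[\Delta]$ on $[2\cdot3^j,3^{j+1}]$, where $\Delta$ is the distance to the nearer endpoint of the interval. Thus $a$ is 1-Lipschitz, $|a|\le1$, and

$$\int_1^\sigma a(s)\,ds\le0\quad\text{for all }\sigma.\tag{6}$$

The construction has two parameters: a number $K\ge0$ and a 1-Lipschitz function $\psi:\mathbb R\times\mathbb R^{n-4}\to[0,1]$. Put $Z=72K+270$ and $\mathcal U=[0,\frac13]^2\times[0,2]$. Let $\mathcal D$ be either $\{0\}$ or $\mathbb B$. The dynamics are

$$\begin{aligned}
\dot w&=[-\sigma]\,[2-w]\,u_1,\\
\dot b&=[-\sigma]\,[2-b]\,u_2,\\
\dot z&=a(\sigma)[z]+[\sigma]\,\psi(w,y)+u_3,\\
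\dot y&=[\,2-\|y\|\,]\,d,\\
\dot\sigma&=[2-z]\big(1-\dot w-\dot b+[\min\{b,\sigma\}]\big)+\alpha[z-Z].
\end{aligned}\tag{7}$$

While $\sigma<0$, the control can raise $w$ and $b$, and each unit costs one unit of delay. Afterwards both are frozen, and the norm decays at a rate of up to $1+[b]$. The state $z$ tests whether $w$ was raised far enough. If $\psi(w,y)>0$, then $z$ eventually enters $[2,Z]$, where the decay stalls for a long time. Beyond $Z+1$, the norm decays at the fast rate $\alpha$.

**Proposition 1.** *System (7), restricted to $\|\omega\|\le Z+6$, extends to a control- and disturbance-affine system on $\mathbb R^n$ satisfying (A1) and (A2), with $L$ and $M$ depending only on $\alpha$ and $K$. For this system, $V_0^\infty=\ell$. At any state, $f$ depends on $\psi$ at most through the value $\psi(w,y)$ at that state.*

*Proof.* See Appendix A. ∎

Consider the following set of initial states, which has nonempty interior:

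$$\Omega=\{-8<\sigma_0<-7,\ \ -1<w_0,b_0<0,\ \ 0<z_0<\tfrac12,\ \ y_0\in\mathbb B\}.$$

A trajectory from $\Omega$ satisfies $z>0$ and $|w|,|b|,\|y\|\le2$. It therefore obeys (7) at least until $z$ reaches $Z$. For $x\in\Omega$ and $c\in[0,1]$, define

$$\Phi_\gamma(x,c)=\gamma(c-\sigma_0-w_0-b_0)+\gamma\ln\gamma+(\gamma-1)^2.$$

The next two lemmas bound the value from above and below.

**Lemma 4.** *Let $x\in\Omega$, $\gamma\in(1,2]$, $c\in[0,1]$ and $T\ge0$. Assume that $\psi(c,y)\le\frac12e^{-T}$ for $y=y_0$ if $\mathcal D=\{0\}$, and for all $y$ if $\mathcal D=\mathbb B$. Then $\ln V_{\gamma,T}(x)\le\Phi_\gamma(x,c)$.*

*Proof.* Apply $u=\big((c-w_0)/6,\ (\gamma-1-b_0)/6,\ 0\big)$ on $[0,6]$, and $u=0$ afterwards. On $[0,6]$ we have $\sigma<-1$ and $w,b\le1$. Hence $w=c$ and $b=\gamma-1$ from time $6$ on.

As long as $z\le1$, the motion of $\sigma$ does not depend on $z$ or $y$. It reaches $0$ at

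$$t_0=-\sigma_0+(c-w_0)+(\gamma-1-b_0),$$

and then follows $\dot\sigma=1+\min\{\gamma-1,\sigma\}$. So $E$ is nondecreasing, and from time $t_0+\ln\gamma$ it is constant with value

$$\gamma(t_0+\ln\gamma)-(\gamma-1)=\Phi_\gamma(x,c).$$

It remains to check that $z$ stays below $1$ on $[0,T]$. While $z\le1$, we have $\dot z\le a(\sigma)z+\frac12e^{-T}$. Since $\dot\sigma=\gamma$ wherever $a(\sigma)\ne0$, (6) gives $\int_0^ta(\sigma(s))\,ds\le0$. Variation of constants and $a\le1$ yield

$$z(t)\le z_0+\tfrac12e^{-T}(e^t-1)<1\qquad(t\le T).$$

This holds for every disturbance. ∎

**Lemma 5.** *Let $x\in\Omega$, $\gamma\in(1,2]$, $c\in[0,1]$ and $y^*\in\mathbb B$, with $y^*=y_0$ if $\mathcal D=\{0\}$. Assume that $\psi(w,y^*)>0$ for all $w<c$. If $\gamma<2$, assume further that*

$$\psi(w,y^*)\ge e^{-K/(c-w)}\quad\text{for all }w<c.\tag{8}$$

*Then $\ln V_\gamma^\infty(x)\ge\Phi_\gamma(x,c)$.*

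*Proof.* Write $\Phi=\Phi_\gamma(x,c)$, and suppose that $\ln V_\gamma^\infty(x)<\Phi'<\Phi$. Fix the disturbance $d=(y^*-y_0)/2$ on $[0,2]$ and $d=0$ afterwards. Then $y=y^*$ from time $2$ on.

For every $T$, some control keeps $E\le\Phi'$ on $[0,T]$. For a Lipschitz control-affine system with a compact convex control set, the trajectories from one state over a compact time interval form a compact set in the uniform norm [10, Ch. 4]. A diagonal argument therefore gives one trajectory with $E(t)<\Phi$ for all $t\ge0$.

Let $t_Z\in(0,\infty]$ be the first time at which $z=Z$, and put $B=18K+50$. We claim that

$$t_Z<\infty\qquad\text{and}\qquad E\ge E(0)-B\ \text{ on }[0,t_Z).\tag{9}$$

*Step 1: either (9) holds, or $w$ is frozen below $c$.* If $\dot\sigma$ is bounded on $[0,t_Z)$ by a constant smaller than $\gamma$, then $E$ increases at least linearly there, and (9) follows. This covers the case in which $\sigma<0$ throughout $[0,t_Z)$, since then $\dot\sigma\le1$.

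Otherwise, let $t_0<t_Z$ be the first time at which $\sigma=0$. Since $\sigma$ is nondecreasing, $w$ and $b$ are constant after $t_0$. Call these constants $\bar w$ and $\bar b$. Before $t_0$ we have $\dot\sigma+\dot w+\dot b\le1$, so

$$t_0\ge-\sigma_0+(\bar w-w_0)+(\bar b-b_0)>7.\tag{10}$$

Put $\beta=1+[\bar b]$. Then $\dot\sigma\le\beta\le2$ on $[0,t_Z)$, so we may assume that $\delta:=\beta-\gamma\ge0$. Because $\gamma>1$, this implies $\bar b\ge\gamma-1+\delta$.

Let $t_1=t_0+\ln\gamma$. On $[t_0,t_Z)$ we have $\dot\sigma\le1+\sigma$. Thus $\sigma\le\gamma-1$ and $\dot\sigma\le\gamma$ up to time $\min\{t_1,t_Z\}$. If $t_Z\le t_1$, then (9) follows. If $t_Z>t_1$, then (10) gives

$$\Phi>E(t_1)\ge\Phi+\gamma(\bar w+\delta-c).$$

In this remaining case,

$$0\le\delta<c-\bar w,\qquad p:=\psi(\bar w,y^*)>0.\tag{11}$$

*Step 2: the decay stalls.* Put $s=1+\ln(2/p)$, and let $j$ be the least integer with $3^j>2s+2$. The interval $I=[2\cdot3^j+1,\,3^{j+1}-1]$ has length greater than $2s$, and $a=1$ on $I$.

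While $\sigma\in I$, we have $\dot z\ge[z]+p$. Starting from any positive value, this inequality brings $z$ to at least $1$ within time $\ln(2/p)$, and to at least $2$ within one more unit. Before $t_Z$, $\sigma$ advances by at most $2s$ in that time, so it cannot leave $I$. From then on $z$ keeps increasing, and $\dot\sigma=0$ until $t_Z$. Hence, on $[0,t_Z)$,

$$\sigma\le3^{j+1}\le9(2s+2)\le18\ln(1/p)+50.\tag{12}$$

Since $E=\gamma t-\sigma$ is bounded above, $t_Z$ is finite.

*Step 3: little is gained before the stall.* The function $E$ is nondecreasing on $[0,t_0]$. For $t\in[t_0,t_Z)$ we have $\sigma(t)\le\beta(t-t_0)$, so

$$E(t)-E(t_0)\ge(\gamma/\beta-1)\sigma(t)\ge-\delta\sigma(t).$$

If $\gamma=2$, then $\delta=0$. If $\gamma<2$, then (8) and (11) give $\delta\ln(1/p)\le K$. Also $\delta\le1$. In both cases (12) yields $\delta\sigma(t)\le B$, which completes the proof of (9).

*Step 4: the stall is too expensive.* We have $\dot z\le4$. So immediately before $t_Z$, the trajectory spends at least $(Z-2)/4=B+17$ time units in $\{2\le z\le Z\}$. There $\dot E=\gamma>1$, and (9) gives $E(t_Z)\ge E(0)+17$. On the other hand,

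$$\begin{aligned}\Phi-E(0)&=\gamma(c-w_0-b_0)-(\gamma-1)\sigma_0+\gamma\ln\gamma+(\gamma-1)^2\\&\le6+8+2\ln2+1<17.\end{aligned}$$

Thus $E(t_Z)>\Phi$, a contradiction. ∎

### D. Profiles of the R-CLVF

**Definition 2.** A system has *profile* $W:\mathbb B\to[0,1]$ at rate $\gamma$ if

$$\ln V_\gamma^\infty(x)=\Phi_\gamma(x,W(y_0))\quad\text{for all }x\in\Omega.$$

The function $W$ is *log-Hölder* if, for some $C$ and all $y\ne y'$ in $\mathbb B$,

$$|W(y)-W(y')|\le\frac{C}{\ln(3/\|y-y'\|)}.$$

Having profile $W$ means that on $\Omega$, the R-CLVF equals $e^{\gamma W(y_0)}$ times a fixed smooth positive function.

**Theorem 6.** *Let $n\ge5$, $\alpha>2$ and $W:\mathbb B\to[0,1]$. Among systems satisfying (A1) and (A2) for some $L$ and $M$:*

1. *some system has profile $W$ at rate $2$ if and only if $W$ is lower semicontinuous;*
2. *some system has profile $W$ at every rate in $(1,2]$ if and only if $W$ is log-Hölder.*

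*In both cases, the system can be chosen control-affine and undisturbed.*

*Proof.* For necessity, fix $\sigma_0,w_0,b_0,z_0$. The state $x(y)$ is then a Lipschitz function of $y\in\mathbb B$, with constant norm greater than $1$. Part 1 follows from the lower semicontinuity in Theorem 3. For part 2, the logarithm is 1-Lipschitz on $[1,\infty)$, so

$$|W(y)-W(y')|\le\int_1^2|V_\gamma^\infty(x(y))-V_\gamma^\infty(x(y'))|\,d\gamma.$$

Now (5) gives the log-Hölder bound for nearby points, and the boundedness of $W$ gives it for the others.

For sufficiency, take $\mathcal D=\{0\}$ and

$$\psi(w,y)=\big[\operatorname{dist}\big((w,y),\mathcal E\big)\big],\qquad\mathcal E=\{(w',y'):y'\in\mathbb B,\ w'\ge W(y')\}.$$

Lemma 4 applies with $c=W(y_0)$ and every $T$. If $W$ is lower semicontinuous, then $\mathcal E$ is closed, so $\psi(w,y_0)>0$ for $w<W(y_0)$. Lemma 5 then proves part 1.

Let $W$ be log-Hölder with constant $C\ge1$. We verify (8) with $K=2C$. Let $\eta=W(y_0)-w>0$ and $(w',y')\in\mathcal E$.

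- If $w'-w\ge\eta/2$, then $w'-w\ge e^{-2/\eta}$, because $s\ge e^{-1/s}$ for all $s>0$.
- Otherwise $W(y_0)-W(y')>\eta/2$, which forces $\|y_0-y'\|\ge e^{-2C/\eta}$.

Hence $\psi(w,y_0)\ge e^{-K/\eta}$, and Lemma 5 proves part 2. ∎

Since $\alpha$ is arbitrary, no gap between $\gamma$ and the rate of stabilizability is by itself enough to improve the regularity.

## IV. NUMERICAL LIMITS

We first bound the benefit of warm-starting, and then the performance of any algorithm.

### A. R-CLVF with Warmstarting

**Theorem 7.** *Assume (A1) and (A2). Let $0\le\gamma'<\gamma\le\alpha$ and $T_0=(\ln M)/(\gamma-\gamma')$. For every initialization $k\le V_{\gamma'}^\infty$ and every $T\ge0$,*

$$V_{\gamma,T}\le S_T^\gamma k\le V_{\gamma,T+T_0}\le V_\gamma^\infty.$$

*Proof.* Lemma 1 gives $k\le V_{\gamma,T_0}$. Apply $S_T^\gamma$ and use (1). The outer inequalities were noted in Section II-B. ∎

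Taking $\gamma'=0$ shows that a cold start with $(\ln M)/\gamma$ extra units of horizon is at least as accurate, at every state, as the warm start of [1]. The required horizon, however, has no such bound.

**Theorem 8.** *Let $n\ge5$ and $\alpha>2$.*

1. *There is an undisturbed system satisfying (A1) and (A2) such that, for all $\gamma\in(1,2]$, $x\in\Omega$ and $T\ge0$,*
$$V_{\gamma,T}(x)\le e^{-1/(T+1)}V_\gamma^\infty(x).$$
2. *For every $r:[0,\infty)\to(0,1]$ with $r(T)\to0$, there is such a system with $V_{2,T}(x)\le e^{-r(T)}V_2^\infty(x)$ for all $x\in\Omega$ and $T\ge0$. Its constants $L$ and $M$ do not depend on $r$.*

*Proof.* Take $\mathcal D=\{0\}$ and $K=1$, and let $\psi=0$ for $w\ge1$.

For part 1, let $\psi=e^{-1/(1-w)}$ for $w<1$. This function is 1-Lipschitz. Lemmas 4 and 5 with $c=1$ give $\ln V_\gamma^\infty(x)=\Phi_\gamma(x,1)$. Lemma 4 also applies with $c=1-1/(T+1)$, and gives

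$$\ln V_{\gamma,T}(x)\le\Phi_\gamma(x,1)-\frac{\gamma}{T+1}.$$

For part 2, define for $s>0$

$$\varrho(s)=\tfrac12\inf\{e^{-T}:T=0\text{ or }r(T)\ge s\}.$$

This function is positive, nondecreasing and at most $\frac12$. Let $\psi=\big[\int_0^{1-w}\varrho(s)\,ds\big]$ for $w<1$. Lemmas 4 and 5 give $\ln V_2^\infty(x)=\Phi_2(x,1)$. At $c=1-r(T)$ we have $\psi\le\varrho(r(T))\le\frac12e^{-T}$, so Lemma 4 proves the claim. ∎

Part 1 shows that the order $1/T$ in (4) is optimal, even when the R-CLVF is smooth on $\Omega$. Together with Theorem 7, it shows that reaching a factor $e^{-\varepsilon}$ of the true value requires

$$T\ge\frac1\varepsilon-1-\frac{\ln M}{\gamma-\gamma'},$$

even when the DP starts from the exact R-CLVF at a smaller rate $\gamma'$. Part 2 shows that the averaging in (4) cannot be removed.

**Remark 3.** The exact warm-starting theorem of [1] requires $k\le V_\gamma^\infty$. Since $M$ may be enlarged in (A2), Lemma 2 relaxes this to $k\le C\ell$ for any constant $C$, at every rate that is regular at the given state. Section V-A shows that no such relaxation holds at all rates.

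### B. R-CLVF with Arbitrary Algorithms

An algorithm knows $n,L,M,\alpha,\mathcal U$ and $\mathcal D$. A *query* at a state $x'$ returns the entire map $f(x',\cdot,\cdot)$. Queries may be adaptive and randomized, and only queries are counted.

**Definition 3.** Let $x\ne0$ and $0<\varepsilon\le\gamma\le\alpha-\varepsilon$. A number $v$ is an *$\varepsilon$-answer* at $(x,\gamma)$ if

$$e^{-\varepsilon}V^\infty_{\gamma-\varepsilon}(x)\le v\le e^{\varepsilon}V^\infty_{\gamma+\varepsilon}(x).$$

An algorithm is *correct* if it returns an $\varepsilon$-answer with probability at least $2/3$ for every system satisfying (A1) and (A2).

**Theorem 9.**

1. *There is a correct deterministic algorithm whose number of queries is at most*
$$\Big(1+\frac8\varepsilon M^{1+(L+\alpha)/\varepsilon}\Big)^n.$$
2. *Let $n\ge5$, $\alpha>2$, $\mathcal U=[0,\frac13]^2\times[0,2]$ and $\mathcal D=\mathbb B$. Let $L$ and $M$ be sufficiently large, depending only on $\alpha$. There is one system with the following property. For all $x\in\Omega$, $0<\varepsilon\le1/31$ and $\gamma\in(1+\varepsilon,2-\varepsilon]$, the expected number of queries that any correct algorithm makes on this system is at least*
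$$\frac13\Big(\frac12e^{1/(31\varepsilon)}\Big)^{n-4}.$$
*This remains true if the SRCIS and $V_0^\infty$ are given for free.*

*Proof.* *Part 1.* Put $T=(\ln M)/\varepsilon$ and $\delta=\frac\varepsilon2e^{-(L+\alpha)T}$. Query a $\delta\|x\|$-net of the ball of radius $2M\|x\|$ about the origin. By the volume bound, $(1+4M/\delta)^n$ points suffice. Choose any system $\tilde f$ that satisfies (A1) and (A2) and agrees with the answers, and return its value $\tilde V_{\gamma,T}(x)$.

On the ball, $\|f-\tilde f\|\le2L\delta\|x\|$. By (A2), the infimum defining $V_{\gamma,T}(x)$ may be restricted to controls of cost at most $2M\|x\|$, whose trajectories stay in the ball. By Gronwall's inequality, the $\tilde f$-trajectory with the same inputs stays within $2\delta\|x\|e^{Lt}$. Hence $\tilde V_{\gamma,T}(x)\le V_{\gamma,T}(x)+\varepsilon\|x\|$, and the same holds with the two systems exchanged.

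Both values are at least $\|x\|$, so they agree within a factor $e^\varepsilon$. Finally, Lemma 1 gives $V^\infty_{\gamma-\varepsilon}\le V_{\gamma,T}\le V^\infty_\gamma$.

*Part 2.* Put $K=2$, $\eta=31\varepsilon$ and $h=e^{-1/\eta}$. Choose a maximal set $y_1,\dots,y_N\in\mathbb B$ with pairwise distances at least $2h$. The balls of radius $2h$ around these points cover $\mathbb B$, so $N\ge(2h)^{-(n-4)}$. Let $\psi_0(w)=e^{1/w}$ for $w<0$ and $\psi_0(w)=0$ otherwise. For $j\ge1$, let

$$\psi_j(w,y)=\max\big\{\psi_0(w),\ \min\{h-\|y-y_j\|,\ \eta-w\}\big\}.$$

These functions are 1-Lipschitz. Let $f_0,\dots,f_N$ be the corresponding systems from Proposition 1. They share $L$, $M$, the SRCIS and $V_0^\infty$, and $f_0$ does not depend on $\varepsilon$. The system $f_j$ differs from $f_0$ only where $\|y-y_j\|<h$. These $N$ regions are disjoint.

We check (8) for $\psi_j$, with $c=\eta$ and $y^*=y_j$. Let $s=\eta-w>0$. If $s\ge2\eta$, then $-w\ge s/2$, so $\psi_0(w)\ge e^{-2/s}$. If $s<2\eta$, then $\min\{h,s\}\ge e^{-2/s}$.

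By Lemma 5, every $\varepsilon$-answer for $f_j$ therefore satisfies

$$\ln v\ge\Phi_{\gamma-\varepsilon}(x,\eta)-\varepsilon\ge\Phi_{\gamma-\varepsilon}(x,0)+30\varepsilon.$$

For rates in $(1,2]$ we have $\partial_\gamma\Phi_\gamma(x,0)\le10+\ln2+1+2<14$. By Lemma 4, every $\varepsilon$-answer for $f_0$ satisfies

$$\ln v\le\Phi_{\gamma+\varepsilon}(x,0)+\varepsilon<\Phi_{\gamma-\varepsilon}(x,0)+29\varepsilon.$$

So no number is an $\varepsilon$-answer for both systems.

Run the algorithm on $f_0$ and on $f_j$ with the same random choices. With probability at least $1/3$ both outputs are $\varepsilon$-answers, and hence differ. In that event, the run on $f_0$ has queried the $j$-th region. Summing over the disjoint regions gives at least $N/3$ expected queries on $f_0$. ∎

For fixed $L$, $M$ and $\alpha$ as in part 2, and for small $\varepsilon$, both bounds are $\exp(\Theta(n/\varepsilon))$. The cost is thus exponential in $1/\varepsilon$ even when the dimension is fixed.

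**Remark 4.** The tolerance in the rate is necessary. In the proof of part 2, take $\gamma=2$, $\eta=1$ and $h>0$ arbitrarily small. Lemma 5 does not require (8) at this rate, so the values $V_2^\infty(x)$ of $f_0$ and $f_j$ differ by a factor of at least $e^2$. Hence no algorithm whose expected number of queries is finite on every system approximates $V_2^\infty(x)$ within a factor smaller than $e$, with probability $2/3$, throughout the class.

## V. EXAMPLES

### A. 2D Bilinear System

The systems of Section III-C are Lipschitz but not differentiable. Two of the phenomena above already occur for smooth planar systems. Consider

$$\dot x_1=-x_1+(3-u)x_2,\qquad\dot x_2=ux_1,\qquad u\in[0,4].\tag{13}$$

For an integer $q\ge1$, let $\mathcal P_q$ be the family obtained by replacing $u$ with $u+p(x)$. Here $p\ge0$ is smooth and supported in the unit disc, and $p$ and its partial derivatives up to order $q$ are bounded by $1/4$. Let $e_1=(1,0)$.

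**Proposition 2.** *Every system in $\mathcal P_q$ satisfies (A1) with a common $L$, and (A2) with $\alpha=2$ and $M=e^{11}$. Further:*

1. *For (13), $V_1^\infty(e_1)=1$, while $V_1^\infty(\cos\theta,\sin\theta)\ge\sqrt e$ for $0<\theta\le0.1$.*
2. *For (13) and $1<\kappa\le\sqrt e$, we have $S_T^1(\kappa\ell)(e_1)=\kappa$ for all $T$.*
3. *For $\varepsilon$ small enough depending on $q$, any algorithm that returns an $\varepsilon$-answer at $(e_1,1-\varepsilon)$ with probability at least $2/3$ throughout $\mathcal P_q$ makes at least $\frac1{24}e^{1/(8(q+1)\varepsilon)}$ expected queries on (13).*

*Proof.* See Appendix B. ∎

The R-CLVF is therefore discontinuous at rate $1$, although the system is stabilizable at rate $2$. By part 2, the warm-start condition $k\le V_\gamma^\infty$ cannot be replaced by $k\le\kappa V_\gamma^\infty$ for any $\kappa>1$.

### B. 5D Systems

Take $n=5$, so that $\mathbb B=[-1,1]$. Theorem 6 gives the following examples for every $\alpha>2$.

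*No gradient on an open set.* The function $W(y)=\frac12+\frac12\sum_{j\ge1}2^{-j}\cos(4^jy)$ is Hölder continuous and nowhere differentiable [11]. For every $\gamma\in(1,2]$, the resulting R-CLVF is differentiable at no interior point of $\Omega$. The gradient used by the QP of [1] does not exist there.

*The modulus is attained.* The function $W(y)=1/\ln(3/|y|)$, with $W(0)=0$, is log-Hölder. For every $\gamma\in(1,2]$, the resulting R-CLVF changes by order $1/\ln(1/\delta)$ between $y_0=0$ and $y_0=\delta$. So (5) is sharp up to its constant.

*Discontinuity almost everywhere.* Let $O_j$ be dense open subsets of $\mathbb B$ whose measures tend to zero, and let $W=\sum_{j\ge1}2^{-j}\mathbf 1_{O_j}$. This function is lower semicontinuous, and equals $1$ exactly on the dense null set $\bigcap_jO_j$. The resulting $V_2^\infty$ is discontinuous at almost every point of $\Omega$.

## VI. CONCLUSIONS

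For Lipschitz systems that are globally exponentially stabilizable to a point, a horizon $T$ is worth a change of $(\ln M)/T$ in the rate. This gives a logarithmic modulus of continuity and an $O(1/T)$ error, both on average over rates, and an $\exp(O(n/\varepsilon))$ query bound. One family of systems shows that all three orders are optimal in dimension at least five. Warm-starting from a smaller rate saves only a bounded horizon.

Our upper bounds do not cover an SRCIS larger than a point, and the constants in the two exponents of Theorem 9 differ. Future directions include closing that gap and deciding which profiles occur for smooth dynamics.

## APPENDIX

### A. Proof of Proposition 1

Write (7) as $\dot\omega=F$ and $\dot\sigma=G$. Both right-hand sides are affine in $(u,d)$. They are bounded and Lipschitz in $(\sigma,\omega)$, with constants depending only on $\alpha$. Also $G\ge0$, and $G=\alpha$ when $z\ge Z+1$.

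Put $R=Z+6$ and $\chi=[\,R+1-\|\omega\|\,]$. Define

$$\dot\omega=\chi F,\qquad\dot\sigma=\chi G+(1-\chi)\alpha$$

on the half-space $x_1>0$, and $\dot x=-\alpha x$ elsewhere. With $\iota(\omega)=(1,\omega)/\sqrt{1+\|\omega\|^2}$, this reads

$$f(x,u,d)=-\alpha x+\|x\|\,\chi\,\big(D\iota(\omega)F-(G-\alpha)\iota(\omega)\big).$$

The second term vanishes outside the cone $\|\omega\|\le R+1$. On this cone, the operator norms of $D\iota$, $D^2\iota$, $\|x\|D_x\omega$ and $\|x\|D_x\sigma$ are bounded in terms of $R$ alone. The second term is therefore continuous on $\mathbb R^n$ and locally Lipschitz away from the origin, with a constant depending only on $\alpha$ and $K$. This proves (A1). The formula also shows the stated dependence on $\psi$.

For (A2), apply the constant control $u=(0,0,2)$. For every disturbance, $\dot z\ge\chi\ge0$, and so

$$\alpha-\dot\sigma=\chi(\alpha-G)\le\alpha\,\dot z\,\mathbf 1_{\{-R-1<z<Z+1\}}.$$

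Integrating gives (A2) with $\ln M=\alpha(Z+R+2)$.

Finally, $\dot\sigma\ge0$ for all inputs. The norm never increases, so $V_0^\infty=\ell$. ∎

### B. Proof of Proposition 2

Assumption (A1) follows from the bounds on $p$. Put $\nu=u+p(x)\in[0,17/4]$. In polar coordinates,

$$\dot r/r=-\cos^2\theta+3\sin\theta\cos\theta,\qquad\dot\theta=\nu+\sin\theta\cos\theta-3\sin^2\theta.$$

Thus $\dot r/r\le1.1$ and $\nu-3.1\le\dot\theta\le\nu+0.1$.

The values $\nu=4$ and $\nu=2$ are always available. The first brings $\theta$ to $3\pi/4$ modulo $\pi$ within time $3.5$. The second holds it there, with $\dot r/r=-2$. This proves (A2), since $3.5\,(1.1+2)<11$.

Now start with $r=1$ and $0\le\theta\le0.1$, and let $E=t+\ln r$. The angle cannot become negative, because $\nu\ge0$. Until it first reaches $\pi/2$, the coordinate $x_2$ is nondecreasing and

$$\dot E=\sin^2\theta+3\sin\theta\cos\theta\ge0.$$

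If the angle does reach $\pi/2$, then $\dot\theta\le4.4$ shows that at that time

$$E\ge\frac1{4.4}\int_{0.1}^{\pi/2}(\sin^2\theta+3\sin\theta\cos\theta)\,d\theta>\frac12.\tag{14}$$

*Part 1.* From $e_1$, the control $u=0$ gives $E\equiv0$. If $x_2(0)>0$, put $T=\frac12-\ln x_2(0)$. Either (14) applies by time $T$, or $E(T)\ge T+\ln x_2(0)=\frac12$.

*Part 2.* The control $u=0$ costs $\kappa$. For any control, either (14) applies by time $T$, or $E(T)\ge0$. In both cases the cost is at least $\kappa$.

*Part 3.* Put $h=e^{-1/(8(q+1)\varepsilon)}$. Choose at least $1/(8h)$ points $s_j\in[\frac12,\frac34]$, spaced $2h$ apart. Fix a smooth $\phi:\mathbb R^2\to[0,1]$ that is supported in the open unit disc and equals $1$ on the disc of radius $\frac12$. For a small constant $c_q>0$ and $h\le\frac14$, the functions

$$p_j(x)=c_qh^q\,\phi\big((x-s_je_1)/h\big)$$

define systems in $\mathcal P_q$ and have disjoint supports. Put $\mu=c_qh^{q+1}/8$ and $T=\frac12+\ln(1/\mu)$. For small $\varepsilon$, we have $\mu\le h/100$ and $T\ge1$.

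We show that every trajectory of the $j$-th system from $e_1$ has $E\ge\frac12$ at some time in $[0,T]$. By (14), we may assume that $\theta<\pi/2$ on $[0,T]$. Then $x_2$ is nondecreasing, and it suffices to prove $x_2(1)\ge\mu$.

This is clear if $x_2(1)>h/100$. Otherwise $|\dot x_1+x_1|\le3h/100$ on $[0,1]$, so $|x_1(t)-e^{-t}|\le3h/100$ there. For $|t-\ln(1/s_j)|\le h/4$, the state is then within $h/2$ of $s_je_1$, and $x_1\ge\frac14$. So $\dot x_2\ge c_qh^q/4$ on an interval of length $h/2$, which gives $x_2(1)\ge\mu$.

For every perturbed system, it follows that

$$\ln V^\infty_{1-2\varepsilon}(e_1)\ge\tfrac12-2\varepsilon T=\tfrac14-O_q(\varepsilon).$$

For (13), $\ln V_1^\infty(e_1)=0$. When $\varepsilon$ is small, no number is an $\varepsilon$-answer at $(e_1,1-\varepsilon)$ for both. The counting argument of Theorem 9 gives at least $1/(24h)$ expected queries. ∎
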